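\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{booktabs,array,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks,hypertexnames=false]{hyperref}
\usepackage{algorithm,algpseudocode}

\setlist{leftmargin=2.4em,itemsep=0.15em,topsep=0.2em}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\pos}[1]{\left[#1\right]_+}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\title{The Optimal Fairness--Stability Rate in Many-to-One Matching\\ and Its Conflict with Pareto Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider many-to-one markets with $m$ firms, nonnegative additive values, and transferable payments, in which every positive value of a worker is at least $\delta$ times that worker's highest value. Qin showed that the best core factor $H_m(\delta)$ that can be guaranteed together with firm-side EF1 tends to $\delta$ and is at most $\delta+(1-\delta)/m$, but his lower bound equals $\delta$ once $m\ge1+1/\delta$. We determine the rate: for every fixed $\delta\in(0,1)$, $H_m(\delta)=\delta+\Theta(1/m)$, with constants depending on $\delta$. The lower bound is a polynomial-time construction that gives exact EF1 and allows any pattern of zero values. We then show that this rate is incompatible with Pareto optimality of the firms' bundles. There are markets in which every Pareto optimal EF1 matching has core factor at most $\delta+4(1-\delta)2^{-\delta m/4}$, although an envy-free matching attains $\delta+\delta(1-\delta)/6$. The same exponential bound applies to maximum Nash welfare, round robin, and Qin's round algorithms. The exact value of $H_m(\delta)$ is not determined.
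\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Research question: how much stability can be gained by choosing the fair matching well?}
A planner who divides workers among firms may want two things. The bundles should be balanced, in the sense of envy-freeness up to one worker (EF1). The outcome should also be hard to overturn: after wages are set, every coalition should receive at least a fraction $\alpha$ of what it could produce alone. Qin~\cite{Qin2026} measures the conflict between these goals by the minimax frontier
\[
H_m(\delta)=\inf_{|F|=m,\ \delta(A)\ge\delta}\ \max_{X:\,\mathrm{EF1}}\alpha(X).
\]
Here $\alpha(X)$ is the best core factor of the matching $X$, and $\delta(A)$ is the smallest ratio between a positive value of a worker and the highest value of that worker. He proves
\begin{equation}\label{eq:qin}
\max\left\{\delta,\frac1{m-(m-1)\delta}\right\}\le H_m(\delta)\le\delta+\frac{1-\delta}{m}.
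\end{equation}

The factor $\delta$ requires no design. Every matching that places each worker at a firm with positive value for that worker attains it. What the planner controls is the \emph{stability margin} $\alpha(X)-\delta$. For $m\ge1+1/\delta$, the left side of~\eqref{eq:qin} equals $\delta$, so~\eqref{eq:qin} guarantees no margin at all. This leaves two questions.
\begin{enumerate}[label=(\roman*)]
\item For fixed $\delta$, how does the margin $H_m(\delta)-\delta$ depend on the number of firms?
\item Is that margin attained by the standard fair rules, or at least by some Pareto optimal EF1 matching?
\end{enumerate}
We show that the margin has order $1/m$. We also show that the answer to the second question is negative, by an exponential factor.

\subsection{A common tool: surplus above a wage floor}
Let $a_{ij}$ be firm $i$'s value for worker $j$, and let $M_j=\max_i a_{ij}$. Suppose that each worker is paid the floor wage $\delta M_j$. An employer then keeps the surplus $a_{ij}-\delta M_j$. At core factor $\delta+\varepsilon$, a firm can gain from recruiting $j$ only if $a_{ij}$ is close to $M_j$, and the gain is at most $\varepsilon M_j$. A margin of order $1/m$ therefore follows if \emph{every} firm receives an $\Omega(1/m)$ share of the workers for whom it is nearly the best employer.

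EF1 does not protect such a share. A firm may prefer a highly productive worker who leaves it no surplus to a less productive worker who leaves it a large one. Picking favorites can then leave the firm with no surplus, and so can trading bundles along an envy cycle. Indivisibility adds a second difficulty. A firm with fewer than $m$ relevant workers may need one whole worker, at a scale unrelated to the rest of its bundle. Adding that worker to an EF1 allocation gives only EF2 in general.

\subsection{Main results and contributions}
The contribution has three parts. All three assume nonnegative additive values and no capacity constraints.

\textbf{1. The optimal rate.}
For every $m\ge2$ and $\delta\in(0,1)$, Theorem~\ref{thm:main} gives
\[
H_m(\delta)\ge\delta+10^{-9}\,\frac{\delta^3(1-\delta)^4}{m}.
\]
Together with~\eqref{eq:qin}, this shows $H_m(\delta)=\delta+\Theta(1/m)$ for each fixed $\delta\in(0,1)$. The matching is complete and exactly EF1, and it is computed together with its wages in polynomial time. The constant is small and has not been optimized.

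\textbf{2. An exponential cost of Pareto optimality.}
Theorem~\ref{thm:po} constructs markets in which every Pareto optimal EF1 matching has margin at most $4(1-\delta)2^{-\delta m/4}$. The bound persists if any fixed number of workers may be removed in the envy comparison. In the same markets, an envy-free matching has margin at least $\delta(1-\delta)/6$. Hence, for fixed $\delta$ and large $m$, every most stable EF1 matching of such a market is Pareto dominated. We also show that the worst-case margin of the maximum-edge round algorithm of~\cite{Qin2026} is $2^{-\Theta(m)}$ for fixed $\delta$. A sharper analysis of that algorithm therefore cannot give the optimal rate.

\textbf{3. Individual surplus guarantees under exact EF1.}
The construction uses two tools. The first is a sequence of assignment rounds whose prices have a very small sum, obtained by deferring $O(m)$ workers per round for fixed $\delta$. The second adds at most one further surplus-producing worker to each bundle. It preserves EF1 and confines every envy cycle to firms that can afford to trade along it.

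\subsection{Relation to the literature}

\paragraph{Matching with transfers.}
Competitive wages and the core are studied by Shapley and Shubik~\cite{ShapleyShubik1971} for one-to-one markets and by Kelso and Crawford~\cite{KelsoCrawford1982} for many-to-one markets. The closest work is Qin~\cite{Qin2026}. The model, the frontier, the single-firm core test, and the upper bound in~\eqref{eq:qin} are taken from there. That paper also finds the frontier exactly for $\delta\in\{0,1\}$, for two firms, and for three firms with $\delta\le1/2$. It observes that one wage cut can put pressure on several competitors at once. Our exponential example compounds this effect over many layers.

\paragraph{Assignment rounds and completion.}
Halpern and Shah~\cite{HalpernShah2019} characterize the allocations that payments can make envy-free. Brustle et al.~\cite{BrustleEtAl2020} show that repeated maximum-weight matching gives such an allocation, that it is EF1, and that the payment per agent is at most the largest value of one good. Our rounds modify their procedure so that a partial allocation needs only a small fraction of that payment. Deleting contested objects to remove envy appears in house allocation~\cite{GanEtAl2019}. We also use envy-cycle elimination~\cite{LiptonEtAl2004} and round robin in a topological order of the envy graph~\cite{BiswasBarman2018}. The latter is stated as a completion result in~\cite[Proposition~5]{PrakashEtAl2024}.

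\paragraph{EF1 with a second objective.}
Maximum Nash welfare is EF1 and Pareto optimal~\cite{CaragiannisEtAl2019}. The loss in total welfare caused by EF1 is studied in~\cite{BeiEtAl2019,BarmanEtAl2020}. The core imposes one constraint per firm, so a bound on total welfare does not suffice here. Models with a second valuation profile~\cite{BuEtAl2023,FlamminiEtAl2024} are closer in technique. Flammini, Greco, and Varricchio~\cite{FlamminiEtAl2024} give each agent one distinguished good and a share of the remaining ones, and obtain EF2. They identify the distinguished good as the obstacle to EF1. We use the same decomposition and overcome this obstacle for the surplus objective. Our argument relies on the relation between surplus and value, and does not cover an arbitrary second profile.

\section{Model, stability, and fairness notions}\label{sec:model}

There is a set $F$ of $m$ firms and a finite set $W$ of workers. The values $A=(a_{ij})$ are nonnegative, and $V_i(T)=\sum_{j\in T}a_{ij}$. We write $V_i(j)=a_{ij}$ and $M(j)=M_j=\max_ia_{ij}$ when this avoids nested subscripts. Workers with $M_j=0$ can be placed anywhere at wage zero, so we assume $M_j>0$ for all $j$. The positive-edge quality is $\delta(A)=\min_{a_{ij}>0}a_{ij}/M_j$.

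A \emph{matching} $X=(X_i)_{i\in F}$ is a partition of $W$. A \emph{partial matching} may leave workers unassigned. Profits $x\ge0$ and wages $y\ge0$ are \emph{locally financed} if $x_i+y(X_i)=V_i(X_i)$ for every firm. They support $X$ in the \emph{$\alpha$-core} if, in addition,
\[
x(I)+y(T)\ge\alpha\sum_{j\in T}\max_{i\in I}a_{ij}\qquad\text{for all nonempty }I\subseteq F\text{ and all }T\subseteq W.
\]
The largest supportable $\alpha$ is denoted by $\alpha(X)$.

\begin{definition}[EF$c$, envy graph, and Pareto optimality]
Firm $i$ \emph{envies} firm $k$ if $V_i(X_i)<V_i(X_k)$. These pairs are the edges $i\to k$ of the \emph{envy graph}. A partial matching is EF$c$ if each envy disappears after removing at most $c$ workers from the envied bundle. A matching is \emph{Pareto optimal} if no other matching weakly raises every $V_i(X_i)$ and strictly raises at least one.
\end{definition}

Like EF1, Pareto optimality concerns the bundles and does not involve payments.

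\begin{lemma}[Single-firm test~{\cite[Lemma~1]{Qin2026}}]\label{lem:test}
Locally financed payments support $X$ in the $\alpha$-core if and only if $x_i\ge\sum_{j\in W}\pos{\alpha a_{ij}-y_j}$ for every firm $i$.
\end{lemma}

We call $\pos{\alpha a_{ij}-y_j}$ the \emph{gap} of firm $i$ on worker $j$. We also use assignment duality~\cite{ShapleyShubik1971} in the following form. A maximum-weight matching in a bipartite graph with real weights $w_{ij}$ has dual variables $u,p\ge0$ with $u_i+p_j\ge w_{ij}$ on every edge. Equality holds on matched edges, and unmatched vertices have dual value zero. The sum of all dual values equals the maximum weight.

\section{Design principle: base bundles, buffers, and anchors}\label{sec:design}

In Sections~\ref{sec:design}--\ref{sec:main}, fix $\delta\in(0,1)$ and a market with $\delta(A)\ge\delta$. The \emph{surplus} of a set $T$ for firm $i$ is
\[
\sigma_i(T)=\sum_{j\in T}\pos{a_{ij}-\delta M_j}.
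\]
We aim for a partial matching that is EF1, has an acyclic envy graph, and already gives every firm enough surplus. Round robin can complete such a matching without moving an assigned worker.

Each bundle has up to three parts. The \emph{base} provides surplus when the firm has many relevant workers, and it causes very little envy. The \emph{anchor} is a single worker who provides surplus when there are few. The \emph{buffer} is a single worker who offsets the firm's small envy toward other bases. The one removal allowed by EF1 then remains available for other firms' anchors.

We use the parameters
\begin{equation}\label{eq:param}
\theta=\frac{1-\delta}{25},\qquad \gamma=\frac\delta2,\qquad \eta=\theta\gamma,\qquad K=\left\lceil\frac6\delta\right\rceil,
\end{equation}
\begin{equation}\label{eq:param2}
D=\left\lceil\frac{(K+1)^2m}{\theta\eta}\right\rceil,\qquad N=D+(K+1)m.
\end{equation}
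Since $K+1\le8/\delta$ and $\theta\le1/25$,
\begin{equation}\label{eq:N}
N\le\frac{128\,m}{\delta^3\theta^2}+1+\frac{8m}{\delta}\le\frac{129\,m}{\delta^3\theta^2}.
\end{equation}

Partition the workers into \emph{windows} $W_1,W_2,\ldots$ as follows. Let $b_\ell$ be the largest $M_j$ outside the earlier windows, and let $W_\ell$ contain the remaining workers with $M_j\ge(1-\theta)b_\ell$. Then $b_{\ell+1}<(1-\theta)b_\ell$, so
\begin{equation}\label{eq:geom}
\sum_{\ell'\ge\ell}b_{\ell'}\le b_\ell/\theta.
\end{equation}
Because $\delta(1-\theta)=\delta-2\eta$, every positive value of a worker in $W_\ell$ lies in $[(\delta-2\eta)b_\ell,\,b_\ell]$.

\section{Base bundles: assignment rounds with small prices}\label{sec:base}

The \emph{assignment market} on a worker set $S$ gives each firm $K+1$ slots. A slot of firm $i$ is joined to worker $j\in S$, with weight $a_{ij}$, whenever $a_{ij}>0$. Let $\Psi(S)$ be the maximum weight of a matching. In an optimal dual solution $(u,p)$, all slots of firm $i$ have the same value $u_i=\max\{0,\max_{j\in S}(a_{ij}-p_j)\}$. We call $p_j$ the \emph{price} of worker $j$. These prices serve only the analysis and are not the final wages.

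\begin{algorithm}[ht]
\caption{Low-price rounds}\label{alg:rounds}
\begin{algorithmic}[1]
\For{each window $W_\ell$, in the order $\ell=1,2,\ldots$}
  \State Set the pool $S\gets W_\ell$
  \While{$|S|\ge D$}
    \State $S_1\gets S$
    \For{$h=1,\ldots,D$}
      \State Solve the assignment market on $S_h$ and let $j_h$ be a worker of highest price
      \State $S_{h+1}\gets S_h\setminus\{j_h\}$
    \EndFor
    \State Choose $h\le D$ for which the highest price on $S_h$ is smallest
    \State Record the matching and the dual solution on $S_h$ as the next \emph{round}
    \State Let $S$ be $S_{D+1}$ without the workers matched in this round
  \EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

For a recorded round $s$, let $S^s$ be the chosen worker set, $(u^s,p^s)$ the dual solution, $\pi_s$ the highest price, and $b(s)$ the number $b_\ell$ of its window. No worker is matched in two rounds. Within a window, the sets $S^s$ decrease.

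\begin{lemma}[Small prices and slow depletion]\label{lem:prices}
For every window $W_\ell$:
\begin{enumerate}[label=(\roman*)]
\item the highest prices of its rounds satisfy $\sum_s\pi_s\le\theta\eta b_\ell/(K+1)$;
\item if $T\subseteq W_\ell$ meets $S^s$ in exactly $r$ rounds, then $|T|\le(r+1)N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Deleting $j_h$ from an optimal dual solution on $S_h$ leaves a feasible dual solution on $S_{h+1}$. Hence $\Psi(S_h)-\Psi(S_{h+1})$ is at least the price of $j_h$. Summing over $h$ gives $D\pi_s\le\Psi(S_1)-\Psi(S_{D+1})$. The next pool is a subset of $S_{D+1}$ and $\Psi$ is monotone, so these inequalities telescope:
\[
D\sum_s\pi_s\le\Psi(W_\ell)\le(K+1)m\,b_\ell.
\]
Part (i) follows from~\eqref{eq:param2}.

If the pool left after round $s$ meets $T$, then so does $S^s$. The rounds with the former property thus form an initial segment of length at most $r$. Each of them removes at most $N$ workers from the pool. After this segment, either the loop stops with fewer than $D$ workers, or one more round removes all remaining members of $T$. This proves (ii).
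\end{proof}

Firm $i$ is \emph{active} in round $s$ if it has positive value for some worker in $S^s$. An inactive firm is matched to nobody and has $u_i^s=0$. For an active firm, the bound $\pi_s\le\eta b(s)$ gives
\begin{equation}\label{eq:active}
(\delta-3\eta)\,b(s)\le u_i^s\le b(s).
\end{equation}
In particular $u_i^s>0$, so all $K+1$ of its slots are filled.

The \emph{scale} $\beta_i$ of firm $i$ is $b(s)$ for the first round $s$ in which it is active. If it is never active, set $\beta_i=0$. Since the sets $S^s$ decrease within a window, a firm's first active round is the first round of its window. Thus firms with the same positive scale have the same first active round.

From each round $s$ in which $i$ is active, choose $K$ of its $K+1$ workers and call this set $Y_i^s$. In all other rounds set $Y_i^s=\varnothing$. The \emph{base} is $Y_i=\bigcup_sY_i^s$. If $\beta_i>0$, the remaining worker from the first active round is the \emph{buffer} $g_i$. Let $R$ be the set of workers that belong to no base and are not buffers. For a base worker or buffer $j$, write $p(j)$ for its price in the round in which it was matched, and put $o_i=p(Y_i)$.

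\begin{lemma}[Envy between bases]\label{lem:base}
For all firms $i,k$, we have $0\le o_i\le\eta\beta_i$ and
\begin{align}
V_i(Y_k)-V_i(Y_i)&\le o_k-o_i-5\beta_i\ind{\beta_k<\beta_i},\label{eq:base1}\\
V_i(Y_k)-V_i(Y_i)&\le\eta\beta_i.\label{eq:base2}
\end{align}
If $\beta_k>\beta_i$, then $V_i(g_k)=0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:prices}(i) and~\eqref{eq:geom}, the sum of $K\pi_s$ over the rounds in which $i$ is active is at most $\eta\beta_i$. This bounds $o_i$. Dual feasibility gives, in every round,
\begin{equation}\label{eq:round}
V_i(Y_k^s)\le Ku_i^s+p(Y_k^s),\qquad\text{with equality if }k=i.
\end{equation}
If $\beta_k<\beta_i$, then $Y_k^s$ is empty in the first active round of $i$. In that round,~\eqref{eq:round} has slack $Ku_i^s\ge K(\delta-3\eta)\beta_i\ge5\beta_i$. Summing~\eqref{eq:round} over all rounds proves~\eqref{eq:base1}.

Firm $i$ has value zero for all workers matched in a round in which it is inactive. Summing~\eqref{eq:round} over its active rounds therefore proves~\eqref{eq:base2}. If $\beta_k>\beta_i$, then $i$ is inactive in the round that matches $g_k$, which proves the last claim.
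\end{proof}

\section{Anchors: exact EF1 with confined envy cycles}\label{sec:anchors}

\subsection{The anchor market}
A worker $j\in R$ is \emph{large} for firm $i$ if $M_j>\gamma\beta_i$, and \emph{small} for $i$ otherwise. A firm that takes a large anchor will give up its buffer, and its bid accounts for this. If $s$ is the first active round of $i$, set $t_i=u_i^s-\delta\beta_i$. If $\beta_i=0$, set $t_i=0$. By~\eqref{eq:active},
\begin{equation}\label{eq:t}
t_i\ge-3\eta\beta_i\ge-\delta\beta_i.
\end{equation}

Compute a maximum-weight one-to-one matching, not necessarily perfect, between $F$ and $R$ under the weights
\[
w_{ij}=a_{ij}-(1-\theta)M_j-t_i\ind{j\text{ is large for }i}.
\]
The worker matched to $i$, if any, is its \emph{anchor} $f_i$. Let $(U,P)$ be an optimal dual solution and put $q(j)=(1-\theta)M_j+P_j$. Then
\begin{equation}\label{eq:dual}
a_{ij}\le U_i+q(j)+t_i\ind{j\text{ is large for }i}\qquad(i\in F,\ j\in R),
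\end{equation}
with equality for $j=f_i$. A firm without an anchor has $U_i=0$. A worker $j\in R$ who is not an anchor has $q(j)=(1-\theta)M_j$.

If $f_i$ is large for $i$, then $t_i\ge-3\theta\gamma\beta_i\ge-3\theta M(f_i)$. So every anchor, large or small, satisfies $V_i(f_i)\ge U_i+(1-4\theta)M(f_i)$. Hence
\begin{equation}\label{eq:anchor}
V_i(f_i)\ge(1-4\theta)M(f_i),\qquad U_i\le4\theta M(f_i).
\end{equation}

Call firm $i$ \emph{trimmed} if it has a small anchor and
\begin{equation}\label{eq:trim}
q(f_i)+o_i>(1-5\theta)\gamma\beta_i.
\end{equation}
Trimmed firms and firms with a large anchor release their buffers. All other firms keep theirs. Let $J_i$ consist of the anchor of $i$, if it has one, and its buffer, if it keeps one. Define the partial matching $Z$ by $Z_i=Y_i\cup J_i$.

A firm that keeps its buffer has $V_i(g_i)\ge2(1-\theta)\gamma\beta_i$. A firm that releases its buffer has
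\begin{equation}\label{eq:released}
V_i(f_i)\ge(1-6\theta)\gamma\beta_i.
\end{equation}
For a large anchor this follows from~\eqref{eq:anchor}. For a trimmed firm it follows from $V_i(f_i)\ge q(f_i)$, from~\eqref{eq:trim}, and from $o_i\le\eta\beta_i$. Thus $V_i(J_i)\ge\eta\beta_i$ for every firm, and~\eqref{eq:base2} gives
\begin{equation}\label{eq:nobase}
V_i(Y_k)\le V_i(Z_i)\qquad\text{for all }i,k.
\end{equation}

\begin{lemma}[Exact EF1]\label{lem:ef1}
The partial matching $Z$ is EF1.
\end{lemma}
\begin{proof}
Fix $i\ne k$. If $|J_k|\le1$, remove $J_k$ and use~\eqref{eq:nobase}. Assume now that $J_k=\{g_k,f_k\}$.

If $\beta_k>\beta_i$, then $V_i(g_k)=0$, so removing $f_k$ suffices by~\eqref{eq:nobase}. If $\beta_k<\beta_i$, then~\eqref{eq:base1} gives $V_i(Y_k)+V_i(g_k)\le V_i(Y_i)+\eta\beta_k-5\beta_i+\beta_k\le V_i(Y_i)$. Again it suffices to remove $f_k$.

Suppose $\beta_k=\beta_i=\beta$, and remove $g_k$. By~\eqref{eq:base1}, it is enough to show
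\begin{equation}\label{eq:goal}
V_i(f_k)+o_k\le V_i(J_i)+o_i.
\end{equation}
Since $k$ keeps its buffer, $f_k$ is small for both firms and $q(f_k)+o_k\le(1-5\theta)\gamma\beta$. Therefore
\[
V_i(f_k)+o_k\le M(f_k)+o_k\le\frac{q(f_k)+o_k}{1-\theta}\le(1-4\theta)\gamma\beta.
\]
This proves~\eqref{eq:goal} if $i$ keeps its buffer. By~\eqref{eq:anchor}, it also does so if $i$ has a large anchor. If $i$ is trimmed, then~\eqref{eq:dual} and~\eqref{eq:trim} give
\[
V_i(f_k)+o_k\le U_i+q(f_k)+o_k<U_i+q(f_i)+o_i=V_i(f_i)+o_i.\qedhere
\]
\end{proof}

The last case explains the form of~\eqref{eq:trim}. Two firms on opposite sides of the cutoff may have almost equal anchors. A cutoff based on anchor size alone would then be defeated by the envy between their bases.

\subsection{Location of envy cycles}
Define the \emph{level} of firm $i$ by
\[
L_i=o_i+\bigl(\delta\beta_i+p(g_i)\bigr)\ind{i\text{ keeps a buffer}}+q(f_i)\ind{i\text{ has an anchor}}.
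\]
If $\beta_k=\beta_i>0$, then $g_k$ comes from the first active round of $i$. Hence
\begin{equation}\label{eq:buffer}
V_i(g_k)\le t_i+\delta\beta_k+p(g_k),\qquad\text{with equality if }k=i.
\end{equation}
Combining this with the equality case of~\eqref{eq:dual} gives
\begin{equation}\label{eq:own}
V_i(J_i)+o_i=t_i+U_i+L_i\qquad\text{for every untrimmed firm }i.
\end{equation}
The term $t_i$ comes from the buffer or from a large anchor. An untrimmed firm with neither has $\beta_i=t_i=0$.

\begin{lemma}[Envy and levels]\label{lem:levels}
Every trimmed firm $k$ has $\beta_k>0$ and $L_k\le(\gamma+\eta)\beta_k$. If $i$ envies $k$ in $Z$, then:
\begin{enumerate}[label=(\roman*)]
\item if neither firm is trimmed, $L_i<L_k$;
\item if $\beta_k<\beta_i$, then $L_k\ge\beta_i$;
\item if $k$ is trimmed, $L_i<(\gamma+4\eta)\beta_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
A trimmed firm $k$ has $q(f_k)\le V_k(f_k)\le M(f_k)\le\gamma\beta_k$, where $M(f_k)>0$. This gives the first statement.

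(i) We claim that
\begin{equation}\label{eq:other}
V_i(J_k)+o_k\le t_i+U_i+L_k+2\beta_i\ind{\beta_k<\beta_i}.
\end{equation}
Terms involving $f_k$ are read as zero if $k$ has no anchor. By~\eqref{eq:dual} and~\eqref{eq:t}, we always have
\begin{equation}\label{eq:crude}
V_i(f_k)\le U_i+q(f_k)+\pos{t_i}\le U_i+q(f_k)+t_i+\delta\beta_i.
\end{equation}
There are four cases.
\begin{itemize}
\item If $\beta_k<\beta_i$, use~\eqref{eq:crude}. A buffer of $k$, if present, is worth at most $\beta_k$.
\item If $\beta_k\ge\beta_i$ and $k$ keeps no buffer, there are two possibilities. Either $f_k$ is large for $k$, and hence for $i$, so that~\eqref{eq:dual} applies. Or $J_k=\varnothing$ and $\beta_k=\beta_i=t_i=0$.
\item If $\beta_k=\beta_i$ and $k$ keeps its buffer, then its anchor, if any, is small for $i$. So $V_i(f_k)\le U_i+q(f_k)$, and we add~\eqref{eq:buffer}.
\item If $\beta_k>\beta_i$ and $k$ keeps its buffer, then $V_i(g_k)=0$, while $L_k$ contains the term $\delta\beta_k\ge\delta\beta_i$. Use~\eqref{eq:crude}.
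\end{itemize}
This proves~\eqref{eq:other}. Subtracting~\eqref{eq:own} and adding~\eqref{eq:base1} gives $0<V_i(Z_k)-V_i(Z_i)\le L_k-L_i$.

(ii) By~\eqref{eq:base1}, the base and buffer of $k$ are together worth at most $V_i(Y_i)-3\beta_i$ to firm $i$. So $k$ has an anchor with $M(f_k)>3\beta_i$. Hence $L_k\ge(1-\theta)M(f_k)\ge\beta_i$.

(iii) Since $L_k<\beta_k$, part (ii) gives $\beta_i\le\beta_k$. Envy and~\eqref{eq:base1} give
\[
V_i(J_i)+o_i<V_i(f_k)+o_k\le(\gamma+\eta)\beta_k.
\]
Moreover, $L_i\le V_i(J_i)+o_i+3\eta\beta_i$. This follows from~\eqref{eq:own} and~\eqref{eq:t} if $i$ is untrimmed, and from $q(f_i)\le V_i(f_i)$ if $i$ is trimmed. Combining the two bounds proves (iii).
\end{proof}

\begin{lemma}[Confinement]\label{lem:confine}
All firms on an envy cycle of $Z$ have the same scale $\beta>0$. Each of them has $J_i=\{f_i\}$ and
\begin{equation}\label{eq:band}
(1-6\theta)\gamma\beta\le V_i(f_i)\le M(f_i)\le(1+6\theta)\gamma\beta.
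\end{equation}
\end{lemma}
\begin{proof}
Let $\beta$ be the largest scale on the cycle. Let $i$ have the highest level on the cycle, and let $k$ be its successor. By Lemma~\ref{lem:levels}(i), $i$ or $k$ is trimmed. In either case Lemma~\ref{lem:levels} gives $\beta>0$ and $L_i<(\gamma+4\eta)\beta$. So every level on the cycle is below $(1+4\theta)\gamma\beta<\delta\beta$.

By Lemma~\ref{lem:levels}(ii), no edge of the cycle leads from scale $\beta$ to a smaller scale. Hence all scales on it equal $\beta$. No firm on the cycle keeps its buffer, because its level would then be at least $\delta\beta$. The lower bound in~\eqref{eq:band} is now~\eqref{eq:released}. For the upper bound, every firm $i$ on the cycle has $(1-\theta)M(f_i)\le L_i<(1+4\theta)\gamma\beta$, and $1+4\theta\le(1-\theta)(1+6\theta)$.
\end{proof}

\subsection{Surplus after the cycles are removed}
Rotate whole bundles along envy cycles until none remains. The bundles themselves do not change, and every firm that moves gains strictly. So there are at most $m^2$ rotations, and EF1 is preserved. Let $Z_{\tau(i)}$ be the bundle that firm $i$ holds at the end. If $\tau(i)\ne i$, then $i$ envies $\tau(i)$ in $Z$. Thus every nontrivial cycle of the permutation $\tau$ is an envy cycle of $Z$, and Lemma~\ref{lem:confine} applies to it.

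Let $M_i^*$ be the highest market value of the anchor in $Z_{\tau(i)}$, or zero if that bundle has no anchor. Define
\[
e_i=\sum_s\pos{u_i^s-\delta b(s)},
\]
where the sum is over all rounds. Note that $e_i\ge\pos{t_i}$.

\begin{lemma}[Surplus retention]\label{lem:surplus}
Every firm $i$ has positive value for the anchor in $Z_{\tau(i)}$, if there is one, and
\[
\sigma_i(Z_{\tau(i)})\ge e_i+U_i+\theta M_i^*.
\]
\end{lemma}
\begin{proof}
Suppose first that $\tau(i)=i$. Each $j\in Y_i^s$ has $a_{ij}\ge u_i^s$ and $M_j\le b(s)$, so $\sigma_i(Y_i)\ge Ke_i$. If $i$ has no anchor, then $U_i=M_i^*=0$. Otherwise~\eqref{eq:anchor} shows that the anchor contributes at least $(1-\delta-4\theta)M_i^*=21\theta M_i^*\ge U_i+\theta M_i^*$.

Now let $k=\tau(i)\ne i$, and let $\beta$ be their common scale. Let
\[
n_s=Ku_i^s+p(Y_k^s)-V_i(Y_k^s)\ge0
\]
be the slack in~\eqref{eq:round}. Since $i$ envies $k$, and $J_i=\{f_i\}$ and $J_k=\{f_k\}$,
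\begin{equation}\label{eq:slack}
0\le\sum_sn_s=V_i(Y_i)-o_i+o_k-V_i(Y_k)<\eta\beta+V_i(f_k)-V_i(f_i).
\end{equation}
By~\eqref{eq:band}, this implies $V_i(f_k)>0$. Since $|Y_k^s|\le K$,
\[
\sigma_i(Y_k^s)\ge\pos{V_i(Y_k^s)-K\delta b(s)}\ge K\pos{u_i^s-\delta b(s)}-n_s.
\]
Sum this over $s$, add the anchor's contribution of at least $V_i(f_k)-\delta M_i^*$, and apply~\eqref{eq:slack}. The result is
\[
\sigma_i(Z_k)\ge Ke_i+V_i(f_i)-\eta\beta-\delta M_i^*.
\]
By~\eqref{eq:band} for $i$ and $k$, we have $V_i(f_i)-\eta\beta\ge(1-7\theta)\gamma\beta\ge(1-13\theta)M_i^*$. Hence $\sigma_i(Z_k)\ge e_i+12\theta M_i^*$. Finally,~\eqref{eq:band} and $\theta\le1/25$ give $M(f_i)\le2M_i^*$. So $U_i\le8\theta M_i^*$ by~\eqref{eq:anchor}, which completes the proof.
\end{proof}

\section{Main result: the rate of the EF1--core frontier}\label{sec:main}

It remains to compare each firm's surplus with the workers it could recruit. Let
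\[
T_i=\{j\in W:\ j\text{ is not an anchor and }a_{ij}\ge(1-\theta/2)M_j\}.
\]

\begin{lemma}[Recruitment exposure]\label{lem:exposure}
For every firm $i$,
\[
\sum_{j\in T_i}M_j\le\frac{4N}{\theta^2}\,(e_i+U_i).
\]
\end{lemma}
\begin{proof}
Assume $T_i\ne\varnothing$. If $S^s$ contains a worker $j\in T_i$, then
\[
u_i^s\ge a_{ij}-\pi_s\ge\bigl((1-\theta/2)(1-\theta)-\eta\bigr)b(s)\ge(1-2\theta)b(s).
\]
Such a round contributes at least $\theta b(s)$ to $e_i$. If $r_\ell$ is the number of these rounds in window $W_\ell$, we obtain
\begin{equation}\label{eq:rl}
\sum_\ell r_\ell b_\ell\le e_i/\theta.
\end{equation}

Let $W_{\ell^*}$ be the first window that meets $T_i$, and take $j\in T_i\cap W_{\ell^*}$. If $j\notin R$, then $j$ was matched in some round. So $r_{\ell^*}\ge1$ and $b_{\ell^*}\le e_i/\theta$. If $j\in R$, then $q(j)=(1-\theta)M_j$, because $j$ is not an anchor. Inequality~\eqref{eq:dual} then gives $\theta M_j/2\le U_i+\pos{t_i}\le U_i+e_i$. Since $M_j\ge(1-\theta)b_{\ell^*}$, in both cases
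\begin{equation}\label{eq:first}
b_{\ell^*}\le3(e_i+U_i)/\theta.
\end{equation}
By Lemma~\ref{lem:prices}(ii),~\eqref{eq:geom},~\eqref{eq:rl}, and~\eqref{eq:first},
\[
\sum_{j\in T_i}M_j\le N\sum_{\ell\ge\ell^*}(r_\ell+1)b_\ell\le N\left(\frac{e_i}\theta+\frac{3(e_i+U_i)}{\theta^2}\right)\le\frac{4N}{\theta^2}(e_i+U_i).\qedhere
\]
\end{proof}

\begin{algorithm}[ht]
\caption{EF1 matching with a margin of order $1/m$}\label{alg:main}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{alg:rounds} and form the bases and buffers
\State Solve the anchor market, release buffers as in Section~\ref{sec:anchors}, and obtain $Z$
\State Rotate whole bundles until the envy graph is acyclic
\State Unassign every worker whose current firm values that worker at zero
\State Order the firms so that $i$ precedes $k$ whenever $i$ envies $k$
\State Assign all unassigned workers by round robin in this order; a firm takes a most valuable remaining worker, or passes if all remaining workers are worth zero to it
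\end{algorithmic}
\end{algorithm}

\begin{theorem}[Optimal rate]\label{thm:main}
Let $m\ge2$ and $\delta\in(0,1)$. In every additive market with $m$ firms and $\delta(A)\ge\delta$, Algorithm~\ref{alg:main} returns a complete EF1 matching $X$ with
\[
\alpha(X)\ge\delta+10^{-9}\,\frac{\delta^3(1-\delta)^4}{m}.
\]
For rational $A$ and $\delta$, the matching and supporting wages are computed in polynomial time. Consequently,
\[
10^{-9}\,\frac{\delta^3(1-\delta)^4}{m}\le H_m(\delta)-\delta\le\frac{1-\delta}{m},
\]
and $H_m(\delta)=\delta+\Theta(1/m)$ for every fixed $\delta\in(0,1)$.
\end{theorem}
\begin{proof}
We first prove fairness. After Step~3, the partial matching is EF1 by Lemma~\ref{lem:ef1}, and its envy graph is acyclic. Step~4 shrinks bundles without changing any firm's value for its own bundle. It therefore preserves both properties, and the order in Step~5 exists.

We recall the completion argument of~\cite{BiswasBarman2018,PrakashEtAl2024}. Let $C_i$ be the set that firm $i$ receives in Step~6. If $i$ precedes $k$, then $V_i(C_i)\ge V_i(C_k)$, so the removal that worked before still works. If $k$ precedes $i$, then $i$ did not envy $k$ before Step~6. Moreover, $i$ values $C_i$ at least as much as $C_k$ without its first pick. Passing does not affect these comparisons, since a firm that passes has value zero for all later picks. Thus $X$ is EF1. Since every $M_j$ is positive, $X$ is complete. Every worker is employed by a firm with positive value for that worker.

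We now prove stability. Set $\varepsilon=\theta^2/(4N)$ and $\alpha=\delta+\varepsilon$. Since $N\ge1/\delta$, we have $\varepsilon\le\delta\theta/2$. Pay
\[
y_j=\begin{cases}\alpha M_j,&\text{if $j$ is an anchor},\\ \delta M_j,&\text{otherwise}.\end{cases}
\]
By Lemma~\ref{lem:surplus}, Step~4 unassigns no anchor. It also removes no surplus. Every $j\in X_i$ has $a_{ij}\ge\delta M_j$, so the profit of firm $i$ is
\[
x_i=\sigma_i(X_i)-\varepsilon M_i^*\ge\sigma_i(Z_{\tau(i)})-\theta M_i^*\ge e_i+U_i\ge0.
\]
No firm has a positive gap on an anchor. On any other worker $j$, the gap of firm $i$ is at most $\varepsilon M_j$. It is positive only if $a_{ij}>(\delta/\alpha)M_j\ge(1-\theta/2)M_j$, and hence only if $j\in T_i$. By Lemma~\ref{lem:exposure},
\[
\sum_{j\in W}\pos{\alpha a_{ij}-y_j}\le\varepsilon\sum_{j\in T_i}M_j\le e_i+U_i\le x_i.
\]
Lemma~\ref{lem:test} gives $\alpha(X)\ge\delta+\varepsilon$. By~\eqref{eq:N},
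\[
\varepsilon\ge\frac{\delta^3\theta^4}{516\,m}=\frac{\delta^3(1-\delta)^4}{516\cdot25^4\,m}\ge10^{-9}\,\frac{\delta^3(1-\delta)^4}{m}.
\]

Each assignment market solved in Algorithm~\ref{alg:rounds} permanently removes one worker from a pool, so at most $|W|$ of them are solved. A market is solved only if $D\le|W|$, and then it has at most $|W|$ slots. The remaining steps are polynomial as well. The upper bound on $H_m(\delta)$ is~\eqref{eq:qin}.
\end{proof}

\section{Pareto optimality: an exponentially smaller margin}\label{sec:po}

Algorithm~\ref{alg:main} does not seek a Pareto optimal matching. We now show that no method attaining the optimal rate can guarantee one.

The example consists of layers of firms. Each firm slightly prefers workers who leave it no surplus. A firm without surplus can earn a profit only by paying less than the floor wage. That wage creates a gap at \emph{every} firm in the preceding layer, so the required profits multiply from layer to layer. A short return path of additional firms closes the layers into a cycle. On this cycle, fairness and Pareto optimality together force almost all workers into the unstable arrangement.

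\begin{theorem}[Exponential cost of Pareto optimality]\label{thm:po}
Let $m\ge2$, let $\delta\in(0,1)$, and let $c\ge1$ be an integer. There is an additive market with $m$ firms and $\delta(A)\ge\delta$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every Pareto optimal EF$c$ matching $X$ satisfies
\begin{equation}\label{eq:po}
\alpha(X)\le\delta+4(1-\delta)\,2^{-\delta m/4}.
\end{equation}
\item Bound~\eqref{eq:po} also holds for every procedure that runs in rounds, in each of which every firm, in any order, takes one most valuable remaining worker if that worker has positive value.
\item Some envy-free matching has core factor at least $\delta+\delta(1-\delta)/6$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $w=\lceil2/\delta\rceil$ and $h=\lfloor m/(w+1)\rfloor-1$. Since $w+1\le4/\delta$, we have $2^{-h}\le4\cdot2^{-\delta m/4}$. If $h\le0$, the right side of~\eqref{eq:po} is at least $1$, and a market with $m$ workers and all values equal to $1$ suffices. Assume $h\ge1$.

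\emph{The market.}
There are $2h+1$ groups of firms, indexed cyclically by $g=0,\ldots,2h$. Group $g$ has $m_g=w$ firms if $g\le h$, and $m_g=1$ firm otherwise. This uses $(h+1)w+h\le m$ firms. Any remaining firms value all workers at zero.

Let $\nu$ be a large multiple of $2w(w+1)$, and put $\rho=1-1/\nu$. There are $m_g\nu$ workers of type $g$. Set $r_g=1/\delta$ for $1\le g\le h$, and set
\[
r_g=\bigl(\rho^{2h+1}\delta^h\bigr)^{1/(h+1)}
\]
for the other $h+1$ indices. For large $\nu$, the latter number lies in $[\delta,1]$. Define $v_0=1$ and $v_g=\rho v_{g-1}/r_g$. This is consistent around the cycle, because $\prod_gr_g=\rho^{2h+1}$.

A firm in group $g$ values type $g$ at $v_g$, type $g+1$ at $\rho v_g$, and all other types at zero. The two positive values of type $g$ are $v_g$ and $r_gv_g$, so $\delta(A)=\delta$. For $g\le h$ we have $v_g=(\rho\delta)^g$. Call a worker of type $g$ \emph{misplaced} if it is employed outside group $g$. Below, $O(1)$ denotes a quantity bounded in terms of $\delta$, $m$, and $c$ alone.

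\emph{Few workers are misplaced.}
Let $X$ be Pareto optimal and EF$c$. Every worker is employed at positive value, so a misplaced worker of type $g$ works in group $g-1$. Let $z_g$ be the number of such workers.

Suppose that every $z_g$ is positive. In each group $g$, choose a firm holding a worker of type $g+1$, and pass that worker to the firm chosen in group $g+1$. The firm chosen in group $g$ gains $(1-\rho)v_g>0$, and no other firm is affected. This contradicts Pareto optimality. So some $z_g$ is zero.

Average the EF$c$ inequalities over all observers in group $g$ and all targets in group $g+1$, and divide by $v_g$. This gives
\[
\frac{m_g\nu-z_g+\rho z_{g+1}}{m_g}\ge\rho\,\frac{m_{g+1}\nu-z_{g+1}}{m_{g+1}}-c.
\]
Since $(1-\rho)\nu=1$, it follows that $z_g\le w(c+1)+(w+1)z_{g+1}$. Starting from an index with $z_g=0$ and moving backward around the cycle, we conclude that only $O(1)$ workers are misplaced.

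A procedure as in (ii) misplaces no worker. Each firm in a group strictly prefers that group's type, and every type lasts for exactly $\nu$ rounds.

\emph{The core factor.}
Let $X$ misplace $O(1)$ workers, and let $(x,y)$ support it in the $\alpha$-core. Give firm $i$ the weight $\lambda_i=w^g$ if it belongs to a group $g\le h$, and weight zero otherwise. For a firm $i$ in a group $g<h$, let $Q_i$ contain all workers of type $g+1$ that are not misplaced. For a firm in group $0$, also include its own workers of type $0$. For all other firms, let $Q_i=\varnothing$.

For each worker $j$, the total weight of the firms $i$ with $j\in Q_i$ is at most the weight of $j$'s employer, because $w\cdot w^g=w^{g+1}$. Multiply the core inequalities $\alpha V_i(Q_i)\le x_i+y(Q_i)$ by $\lambda_i$ and add them. Local financing gives
\[
\alpha\sum_i\lambda_iV_i(Q_i)\le\sum_i\lambda_i\bigl(x_i+y(X_i)\bigr)=\sum_i\lambda_iV_i(X_i).
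\]
With $\Sigma_\nu=\sum_{g=1}^h(w\rho\delta)^g$, this reads
\[
\alpha\bigl(w\nu(1+\Sigma_\nu/\delta)-O(1)\bigr)\le w\nu(1+\Sigma_\nu)+O(1).
\]
As $\nu\to\infty$, $\Sigma_\nu$ tends to $\Sigma=\sum_{g=1}^h(w\delta)^g\ge2^h$. The resulting upper bound on $\alpha$ tends to
\[
\frac{1+\Sigma}{1+\Sigma/\delta}=\delta+\frac{\delta(1-\delta)}{\delta+\Sigma}<\delta+(1-\delta)2^{-h}.
\]
Parts (i) and (ii) therefore hold for all sufficiently large $\nu$.

\emph{A stable envy-free matching.}
Each type is valued by $d\in\{2,w+1,2w\}$ firms, and $d$ divides $\nu$. Split every type equally among the firms that value it. This matching is envy-free, because no firm has fewer workers of a type it values than any other firm has.

Divide the workers into blocks, each consisting of $d$ workers of one type, one at each firm that values it. Fix a block with values $a_i$ and highest value $M$. Pay the worker at firm $i$ the wage $\delta M+(a_i-\delta M)/d$. This leaves firm $i$ the profit $(d-1)(a_i-\delta M)/d$. For $\alpha\le\delta+(1-\delta)/d$,
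\[
\alpha a_i-\delta M-\frac{a_i-\delta M}{d}\le\delta\left(1-\frac1d\right)(a_i-M)\le0.
\]
So firm $i$ has no gap on its own worker, and a gap of at most $(a_i-\delta M)/d$ on each of the other $d-1$ workers. Its profit covers these gaps. Profits and gaps add over blocks, and $d\le2w\le6/\delta$. Lemma~\ref{lem:test} proves (iii).
\end{proof}

\begin{corollary}[The most stable fair matchings can be dominated]\label{cor:dominated}
Fix $\delta\in(0,1)$. For every $m>(4/\delta)\log_2(24/\delta)$, there is an additive market with $m$ firms and $\delta(A)\ge\delta$ in which every EF1 matching of largest core factor is Pareto dominated.
\end{corollary}
\begin{proof}
For these $m$, we have $4\cdot2^{-\delta m/4}<\delta/6$. Compare parts (i) and (iii) of Theorem~\ref{thm:po} with $c=1$.
\end{proof}

Part (i) of Theorem~\ref{thm:po} covers maximum Nash welfare~\cite{CaragiannisEtAl2019}. Part (ii) covers round robin and the safe-round algorithms of~\cite{Qin2026}, with any conflict resolver. It includes the \emph{maximum-edge round algorithm}, which repeatedly selects a largest positive value among the unassigned workers and the firms not yet served in the current round. For that algorithm, exponential decay is the true behavior.

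\begin{proposition}[Margin of the maximum-edge round algorithm]\label{prop:greedy}
If $\delta\in(0,1)$ and $\delta(A)\ge\delta$, the maximum-edge round algorithm attains core factor at least $\delta+\delta(1-\delta)2^{1-m}$. Hence its worst-case margin is $2^{-\Theta(m)}$ for fixed $\delta$.
\end{proposition}
\begin{proof}
Let $\varepsilon=\delta(1-\delta)2^{1-m}$ and $\alpha=\delta+\varepsilon$. Profits and gaps add over rounds, so consider one round. Label its firms and workers $1,\ldots,r$ in the order of selection, with matched values $d_1\ge\cdots\ge d_r$. Working backward from $r$, set
\[
x_i=\sum_{j>i}\left(\frac\varepsilon\delta\,d_j+x_j\right),\qquad y_i=d_i-x_i.
\]
By induction, $x_i\le(2^{r-i}-1)(\varepsilon/\delta)d_i\le(1-\alpha)d_i$. Thus $y_j\ge\alpha d_j$ for every $j$.

A firm that has not yet been served when $j$ is selected values $j$ at no more than $d_j$, so it has no gap on $j$. A firm $i<j$ has a gap of at most $\alpha d_j/\delta-y_j=(\varepsilon/\delta)d_j+x_j$, and these terms sum to $x_i$. Lemma~\ref{lem:test} gives the lower bound. The upper bound is Theorem~\ref{thm:po}(ii).
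\end{proof}

\begin{table}[ht]
\centering
\caption{Worst-case margin $\alpha(X)-\delta$ in additive markets, for fixed $\delta\in(0,1)$ and growing $m$. Implied constants depend on $\delta$.}
\label{tab:rates}
\small
\begin{tabular}{lll}
\toprule
\textbf{Matching selected} & \textbf{Margin} & \textbf{Source}\\
\midrule
Most stable EF1 matching & $\Theta(1/m)$ & Theorem~\ref{thm:main}; upper bound from~\cite{Qin2026}\\
Most stable Pareto optimal EF1 matching & at most $2^{-\Omega(m)}$ & Theorem~\ref{thm:po}(i)\\
Round robin or safe rounds & at most $2^{-\Omega(m)}$ & Theorem~\ref{thm:po}(ii)\\
Maximum-edge rounds & $2^{-\Theta(m)}$ & Proposition~\ref{prop:greedy}\\
\bottomrule
\end{tabular}
\end{table}

\section{Interpretation, scope, and open questions}\label{sec:discussion}

\subsection{Why better bundles can be harder to stabilize}
Fairness and Pareto optimality depend only on how each firm ranks bundles. Stability also depends on how a firm's values compare with those of its competitors, because this comparison determines the profit it can retain. An exchange can raise every participant's output slightly while replacing workers who generate profit with workers who do not. A planner who cares about stability should therefore recompute the core factor before accepting a Pareto improvement.

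\subsection{Limits of the results}
Theorem~\ref{thm:main} determines the dependence on $m$, not the exact frontier. The ratio between its two bounds is large, and it grows as $\delta$ approaches $0$ or $1$. For $\delta$ well below $1/m$, the lower bound in~\eqref{eq:qin} is stronger. We do not know whether $H_m(\delta)=\delta+(1-\delta)/m$ holds in general. Our analysis cannot reach this value, because it draws no surplus from the workers left to the final round robin, and these are usually the great majority.

Theorem~\ref{thm:po} concerns exact Pareto optimality. The improving exchanges in its markets have very small gains, so it does not exclude the optimal rate under approximate Pareto optimality. Both theorems use additive values and impose no capacities.

\section{Conclusion}

For additive markets and every fixed $\delta\in(0,1)$, the EF1--core frontier approaches $\delta$ at the rate $1/m$, and a polynomial-time algorithm attains this rate. Low-price rounds give each firm a share of the workers on whom it earns surplus. Anchors cover the remainder without weakening EF1. Requiring Pareto optimality, or letting firms pick their favorite workers in rounds, makes the worst-case margin exponentially small. The leading constant of the frontier remains open.

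\end{document}
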